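# NP-LEAP with Large Historical Samples: Sharp Consistency Thresholds and Contraction Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric latent exchangeability prior (NP-LEAP) borrows from $n_0$ historical observations to estimate the density of $n$ current ones. Alt et al. (2026) proved posterior consistency when $n_0/n$ has a finite limit and the historical model is correct. We determine how much larger $n_0$ may be, with no model for the historical data. For normal–gamma base measures in dimension $d$ we find the critical exponent $\kappa_*$ for $n_0=n^\kappa$. Below it, the posterior is consistent for all light-tailed historical data. Above it, a fixed bounded historical density makes the posterior inconsistent at the standard normal. The exponent is $1+2/d$ when the two base measures agree. It is $1$ when the nonexchangeable component has the larger gamma rate, and infinite when that component has the smaller rate. A sufficiently diffuse nonexchangeable component tolerates $\exp(n^c)$ historical observations for some $c>0$, even heavy-tailed ones. We also obtain contraction rates and results for general base measures.

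*Keywords:* Bayesian nonparametrics; Dirichlet process mixture; Dynamic borrowing; Phase transition; Prior-data conflict

## 1 Introduction

Bayesian dynamic borrowing is attractive when a study is small and external data are plentiful. That is also when it is riskiest, since a large external sample may overrule the study it was meant to support. One would like to know how much external data a prior can absorb before this happens.

The NP-LEAP of Alt et al. (2026) gives the current data a density $f$ and the historical data a density $\gamma f+(1-\gamma)g$, with Dirichlet process mixture priors on $f$ and $g$. Their main theorem states that the posterior of $f$ is consistent at the true density $f_0$. It assumes that $n_0/n$ converges to a finite limit, and that the historical data are sampled from $\gamma_0f_0+(1-\gamma_0)g_0$ with $0<\gamma_0<1$ and $g_0$ regular. They pose contraction rates, and the effect of $n_0/n$ on them, as an open problem.

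Their proof works with a Hellinger distance averaged over both samples. That distance gives the current density weight $n/(n+n_0)$, so it loses control of $f$ when $n_0/n\to\infty$. We instead regard the posterior given the historical data as a prior for the current study. Its distortion turns out to depend on the number of historical *clusters* that compete for the exchangeable label. This number can be far smaller than $n_0$.

### 1.1 Related Work

The NP-LEAP extends the parametric prior of Alt et al. (2024). It is related to the mixtures with common and idiosyncratic parts of Müller et al. (2004) and Lijoi et al. (2014). To our knowledge, Alt et al. (2026) give its only previous asymptotic analysis. For a different prior, the hierarchical Dirichlet process, Nguyen (2016) quantifies gains from borrowing, and Catalano et al. (2022) obtain contraction rates that depend on the relative group sizes.

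Our bound on clusters uses Carathéodory's theorem, as in Lindsay (1983), and polynomial approximation of the Gaussian kernel, as in Ghosal and van der Vaart (2001). It is close in spirit to the self-regularization of the nonparametric maximum likelihood estimator found by Polyanskiy and Wu (2020). Ascolani (2026) counts posterior clusters when the truth is a finite mixture, whereas we need bounds for every data set. The exponent $d+2$ reflects the prior cost of small scales that appears in the rates of Canale and De Blasi (2017). Sieves chosen by a posterior, rather than by the prior, are studied for a single sample by Bariletto and Walker (2026).

### 1.2 Contributions

We improve the consistency theorem of Alt et al. (2026) in three ways. First, the historical data may be arbitrary points, subject only to a tail condition. Second, the linear limit on $n_0$ is replaced by the exact polynomial threshold for normal–gamma base measures, and by a stretched-exponential range under a diffuseness condition. Third, we give contraction rates with explicit dependence on $n_0$. The additional requirements are a mild condition on the prior of $\gamma$ and a comparison between the two base measures. Our counterexamples show that the comparison cannot be dropped.

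Section 2 describes the setting. Section 3 states the results and sketches the argument, and Section 4 discusses what remains open. Complete proofs are in the Supplementary Material.

## 2 Setting and Scientific Questions

The current data $\mathbf Y_n=(Y_1,\dots,Y_n)$ are the first terms of an i.i.d. sequence with density $f_0$ on $\mathbb R^d$. For each $n$, the historical data $\mathbf y_0=(y_{01},\dots,y_{0n_0})$ are any $n_0=n_0(n)\ge3$ points. Random historical data, independent of the current data, are covered by conditioning. Put $R_n=2+\max_j|y_{0j}|$. We ask three questions.

1. How fast can $n_0$ grow before consistency may fail?
2. At what rate does the posterior contract below that threshold?
3. Which choices in the prior raise the threshold?

## 3 Methodology

### 3.1 Nonparametric latent exchangeability prior

For $\theta=(u,\sigma)\in\mathbb R^d\times(0,\infty)$, let $\phi_\theta$ be the $N(u,\sigma^2I)$ density. Fix $\alpha,\eta>0$ and base measures $P_0,Q_0$, and set $A_1=\alpha P_0$ and $A_0=\eta Q_0$. The NP-LEAP draws $\mu\sim\mathrm{DP}(A_1)$, $\nu\sim\mathrm{DP}(A_0)$ and $\gamma$ independently. With $f_\mu=\int\phi_\theta\,d\mu$ and $g_\nu=\int\phi_\theta\,d\nu$, its sampling model is
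$$
Y_i\sim f_\mu,\qquad y_{0j}\sim\gamma f_\mu+(1-\gamma)g_\nu .
$$
We write $\Pi$ for the prior of $\mu$ and $P(\cdot\mid\mathbf Y_n,\mathbf y_0)$ for the posterior. Define
$$
V(\theta)=1+|u|+\sigma^{-2},\qquad q(y)=\int\phi_\theta(y)\,A_0(d\theta),\qquad \rho=\frac{dA_1}{dA_0},
$$
where any use of $\rho$ presupposes $P_0\ll Q_0$.

**Assumption 1.** For some $c_V>0$, $\int e^{2c_VV}d(P_0+Q_0)<\infty$. The prior of $\gamma$ is at least a positive multiple of some Beta distribution.

**Assumption 2.** The density $f_0$ is bounded, has a finite first moment, and satisfies $\Pi(\mathrm{KL}(f_0\mid f_\mu)<\epsilon)>0$ for every $\epsilon>0$.

The base measures and current densities in the main theorem of Alt et al. (2026) meet these conditions, with Kullback–Leibler support supplied by Wu and Ghosal (2008). The Beta priors for $\gamma$ used in that paper, with or without an atom at one, also qualify.

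### 3.2 The cost of borrowing

Call $\epsilon_n\to0$ a *prior-mass rate* if
$$
\Pi\Big(\mathrm{KL}(f_0\mid f_\mu)\le\epsilon_n^2,\ \int f_0\log^2(f_0/f_\mu)\le\epsilon_n^2\Big)\ge e^{-n\epsilon_n^2}.
$$
This is the usual condition governing contraction without borrowing (Ghosal et al., 2000). It involves neither $Q_0$ nor the historical data.

**Definition.** Let $0\le\zeta<1$. Borrowing *costs at most $\zeta$* if both of the following hold for every $f_0$ satisfying Assumption 2.

- For every $\epsilon>0$, $P(\|f_\mu-f_0\|_1>\epsilon\mid\mathbf Y_n,\mathbf y_0)\to0$ almost surely.
- For every prior-mass rate $\epsilon_n$ and every $\zeta'\in(\zeta,1)$, there is $M<\infty$ such that, in probability,
$$
P\Big(\|f_\mu-f_0\|_1>M\max\{\epsilon_n,\ n^{-(1-\zeta')/2}\}\ \Big|\ \mathbf Y_n,\mathbf y_0\Big)\to0 .
$$

In particular, cost zero means that every prior-mass rate with polynomially growing $n\epsilon_n^2$ is retained, with no extra logarithmic factor.

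### 3.3 Posterior consistency and the critical exponent

Consider normal–gamma base measures. Under $P_0$, let $u\sim N(u_P,\Sigma_P)$ and, independently, $\sigma^{-2}\sim\mathrm{Gamma}(a_P,b_P)$ with shape $a_P$ and rate $b_P$. Define $Q_0$ in the same way. Suppose the ratio of the $N(u_P,\Sigma_P)$ density to the $N(u_Q,\Sigma_Q)$ density is bounded. This holds if the two laws agree or if $\Sigma_Q-\Sigma_P$ is positive definite. With $\Delta=(a_Q-a_P)_+$, set
$$
\kappa_*=\begin{cases}
1,& b_Q>b_P,\\[3pt]
\dfrac{d+2}{d-2\Delta},& b_Q=b_P\ \text{and}\ 2\Delta<d,\\[8pt]
\infty,&\text{otherwise.}
\end{cases}
$$

**Theorem 1.** *Let Assumption 1 hold with these base measures.*

1. *If $n_0\le n^\kappa$ for some $\kappa<\kappa_*$ and $R_n=n^{o(1)}$, then borrowing costs at most $\kappa/\kappa_*$. In particular, the posterior is consistent.*
2. *Let $\kappa>\kappa_*$ and let $f_0$ be the standard normal density. Fix any $\gamma_0\in[0,1)$, except that we take $\gamma_0=0$ when $b_Q=b_P$ and $\Delta>0$. There are a bounded, compactly supported density $g_0$ and $\epsilon_0>0$ with the following property. If $n_0\ge n^\kappa$ and the historical data are i.i.d. from $\gamma_0f_0+(1-\gamma_0)g_0$, then*
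$$
P(\|f_\mu-f_0\|_1<\epsilon_0\mid\mathbf Y_n,\mathbf y_0)\to0\quad\text{in probability.}
$$

For univariate data and $P_0=Q_0$, the threshold is therefore $n_0=n^3$.

*Proof sketch.* A bounded region has room for about $s^{-d}$ distinguishable components of scale $s$, and each costs about $s^{-2}$ in log prior probability. The historical likelihood can pay for these until $s^{-d-2}\approx n_0$. Each component is labelled exchangeable with odds $\rho$, so removing them all from $f_\mu$ costs about $s^{-d}\log(1+\rho)$. When $\kappa_*$ is finite this is $n_0^{1/\kappa_*}$, up to logarithms. The current data prevail when this quantity is below $n$.

Sections A–C make the upper bound rigorous for every historical sample. Section D builds a density with gaps at all small scales, which forces the posterior to use nearly this many components. ∎

**Remark.** For $n_0=\lceil n^\kappa\rceil$, the data in part 2 have $R_n=O(\sqrt{\log n})$ almost surely, so the two parts match. The density $g_0$ does not depend on $n$, and it lies in the Kullback–Leibler support of the prior of $g_\nu$ (Section D.1). The failure therefore occurs in a well-specified model.

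### 3.4 General base measures and heavy tails

**Theorem 2.** *Let Assumption 1 hold.*

1. *Suppose $\rho$ is bounded and $n_0^{-1}\sum_j|y_{0j}|^{2+\delta}=O(1)$ for some $\delta\in(0,2]$. If $n_0\le n^\kappa$ and $\zeta=\kappa\{1-\delta/(6d+4)\}<1$, then borrowing costs at most $\zeta$. This allows $\kappa=1+\delta/(6d+4)$.*
2. *Suppose that, for some $c,C>0$,*
$$
q(y)\ge c(1+|y|)^{-C},\qquad \rho(\theta)\le C(1+\sigma)^Ce^{-cV(\theta)}.\tag{1}
$$
*If $\log(n_0R_n)=O(n^\chi)$ with $\chi<1/(3d+2)$, then borrowing costs at most $(3d+2)\chi$. Normal–gamma base measures satisfy (1) whenever $b_Q<b_P$ and $\Sigma_Q-\Sigma_P$ is positive definite.*

Under the sampling assumptions of Alt et al. (2026), almost surely the moment condition in part 1 holds for some $\delta$, and $\log R_n=O(\log n_0)$. So part 1 extends their conclusion to polynomially superlinear $n_0$ whenever $\rho$ is bounded. Under (1), part 2 extends it to $n_0=\exp(n^\chi)$.

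## 4 Discussion

The robustness of the NP-LEAP to a large historical sample depends on how its two base measures compare at small scales. A simple safe choice is to give the nonexchangeable component a smaller gamma rate and a larger location covariance. An arbitrarily small change in the gamma rate can move the critical exponent from $\infty$ to $1$.

Several questions remain. We do not settle the boundary $\kappa=\kappa_*$, and we do not claim that the contraction rates or the exponents in Theorem 2 are optimal. The density $g_0$ in Theorem 1 is discontinuous, so a fixed continuous, positive historical density may permit a larger $n_0$. Our bounds limit the harm from borrowing but do not quantify its benefit. Finally, random concentration parameters, covariates and censoring are outside our analysis.

---

# SUPPLEMENTARY MATERIAL

Write $m=n_0$, $y_j=y_{0j}$ and $q_j=q(y_j)$. The rising factorial is $a^{(N)}$, and $|A|$ is the total mass of a measure $A$. For a density $f$ and a set $G$, put $f[G]=\int_Gf$. Constants $c,C>0$ may change from line to line and do not depend on $n$, $m$ or $t$.

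## A Reduction to a marginal likelihood ratio

### A.1 Partition sums

For $J\subseteq\{1,\dots,m\}$, a finite measure $A$ and nonnegative functions $\psi_j$, define
$$
Z_J(A)=\sum_{\mathcal C}\prod_{I\in\mathcal C}(|I|-1)!\int\prod_{j\in I}\psi_j\,dA .
$$
The sum is over partitions of $J$, and $Z_\emptyset=1$. Unless stated otherwise, $\psi_j(\theta)=\phi_\theta(y_j)$. We omit $J$ when it is the full index set. These sums increase with $A$ and with each $\psi_j$, and they satisfy
$$
Z_J(A)=|A|^{(|J|)}\,E\prod_{j\in J}\int\psi_j\,dH,\qquad H\sim\mathrm{DP}(A),\tag{2}
$$
$$
Z_J(A+A')=\sum_{I\subseteq J}Z_I(A)\,Z_{J\setminus I}(A'),\tag{3}
$$
$$
Z_{J\cup\{j\}}(A)\ge Z_J(A)\int\psi_j\,dA\qquad(j\notin J),\tag{4}
$$
$$
Z_J(r^pA)\le Z_J(rA)^p\,Z_J(A)^{1-p}\qquad(r=r(\theta)>0,\ 0\le p\le1).\tag{5}
$$
Identity (2) is the Pólya urn formula (Lo, 1984). Identity (3) follows by expansion, (4) by making $j$ a singleton, and (5) by Hölder's inequality.

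The central quantity is the nonnegative increasing function
$$
\Lambda(t)=\log\frac{Z(A_0+tA_1)}{Z(A_0)},\qquad t\ge1 .
$$
Let $\Pi_y$ be the law of $\mu$ given the historical data alone. A star indicates the model in which $\gamma\sim\mathrm{Beta}(\alpha,\eta)$.

**Lemma 1.** *For all historical data, $m^{-C}\Pi_y^*\le\Pi_y\le m^C\Pi_y^*$.*

*Proof.* After integrating out $\gamma$, the historical likelihood is
$$
\sum_J p_{|J|}\binom m{|J|}^{-1}\prod_{j\in J}f_\mu(y_j)\prod_{j\notin J}g_\nu(y_j),\qquad p_N=\binom mNE\,\gamma^N(1-\gamma)^{m-N}\le1 .
$$
Under a $\mathrm{Beta}(a,b)$ law,
$$
p_N=\frac{a^{(N)}}{N!}\,\frac{b^{(m-N)}}{(m-N)!}\,\frac{m!}{(a+b)^{(m)}}\ge m^{-C}.
$$
By Assumption 1, $p_N\in[m^{-C},1]$ in both models. Their likelihoods, and hence their normalizing constants, agree up to a factor $m^C$. ∎

In the starred model, $\gamma\mu\otimes\delta_1+(1-\gamma)\nu\otimes\delta_0$ is a Dirichlet process with parameter $A_1\otimes\delta_1+A_0\otimes\delta_0$. Call the second coordinate the *label*, and let $K$ be the number of historical clusters with label one. By (2),
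$$
P^*(K=0\mid\mathbf y_0)=e^{-\Lambda(1)},\qquad E^*(t^K\mid\mathbf y_0)=e^{\Lambda(t)-\Lambda(1)}.
$$
Given the sizes $n_k$ and parameters $\theta_k$ of those clusters, conjugacy gives
$$
\mu\sim\mathrm{DP}\Big(A_1+\sum_{k\le K}n_k\delta_{\theta_k}\Big).\tag{6}
$$
Thus $\mu$ is a convex combination of $K$ point masses and a draw from $\Pi$. In particular,
$$
\Pi_y^*\ge e^{-\Lambda(t)}\Pi,\qquad P^*(K>k\mid\mathbf y_0)\le t^{-k}e^{\Lambda(t)}.\tag{7}
$$

### A.2 Tests and contraction

We test with sets of the kind introduced by Yatracos (1985). No bounds on the component parameters are needed.

**Lemma 2.** *Let $f_0$ be bounded with a finite first moment, and let $1\le k\le n$ with $n\ge2$. There is a class $\mathcal A$ of at most $n^{Ck}$ sets such that every mixture $f$ of at most $k$ kernels satisfies*
$$
\max_{G\in\mathcal A}\,(f[G]-f_0[G])\ge\tfrac12\|f-f_0\|_1-C/n .
$$

*Proof.* Partition $T=[-n,n)^d$ into cubes of side $n^{-3}$. Call $\theta$ regular if $\sigma\ge n^{-4}$ and $\phi_\theta[T]\ge1/n$. A regular $\theta$ has $\sigma\le2n^2$, and $|u|\le Cn^3$ by Chebyshev's inequality. On this range, $\theta\mapsto\phi_\theta$ is $Cn^4$-Lipschitz into $L^1$. Rounding parameters and weights shows that the regular part $f_r$ of $f$ is within $2/n$ in $L^1$ of one of $n^{Ck}$ fixed functions $f'$.

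Every other kernel puts mass at least $1-C/n$ on the union of $T^c$ and at most $3^d$ cubes. Let $G'$ be the union of these sets over the irregular components, and let $w$ be their total weight. Then $f_0[G']\le C/n$. The set $G=\{f'>f_0\}\cup G'$ has at most $n^{Ck}$ possible values, and
$$
f[G]-f_0[G]\ge\int(f_r-f_0)_++w-C/n\ge\int(f-f_0)_+-C/n .\qquad∎
$$

Put $L_n(\mu)=\prod_i(f_\mu/f_0)(Y_i)$ and $\mathcal D_n(\epsilon)=\{\int L_n\,d\Pi\ge e^{-n\epsilon^2}\}$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and fix $a\in(0,1)$. There is $M$ such that, for all large $n$, all historical data, and all $\epsilon\le1$ with $n\epsilon^2\ge\max\{n^a,\Lambda(n^a),\log m\}$,*
$$
E\big[1_{\mathcal D_n(\epsilon)}\,P(\|f_\mu-f_0\|_1>M\epsilon\mid\mathbf Y_n,\mathbf y_0)\big]\le3e^{-n\epsilon^2}.
$$

*Proof.* Write $x=n\epsilon^2$. The posterior is proportional to $L_n\,d\Pi_y$. On $\mathcal D_n(\epsilon)$, Lemma 1 and (7) bound its denominator below by $e^{-C_1x}$.

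Let $k=\lceil C_2x/\log n\rceil$ with $C_2\ge1$. For large $n$ we have $2k\le n$. For a draw from $\Pi$, the stick-breaking mass after $k$ atoms is $e^{-\xi}$ with $\xi\sim\mathrm{Gamma}(k,\alpha)$. It exceeds $1/n$ with probability at most $(\alpha\log n)^k/k!\le n^{-ak/2}$.

Let $\mathcal S$ be the set of $\mu$ for which $f_\mu$ is within $2/n$ in $L^1$ of a mixture of $2k$ kernels. By (6), (7) and Lemma 1, for $C_2$ large enough,
$$
\Pi_y(\mathcal S^c)\le m^C\big(e^xn^{-ak}+n^{-ak/2}\big)\le e^{-(C_1+1)x}.
$$

Apply Lemma 2 with $2k$ components, so that $\log|\mathcal A|\le C_3x$. Reject $f_0$ if the empirical frequency of some $G\in\mathcal A$ exceeds $f_0[G]+M\epsilon/8$. By Hoeffding's inequality, the type I error is at most $e^{C_3x-M^2x/32}$. If $\mu\in\mathcal S$ and $\|f_\mu-f_0\|_1>M\epsilon$, then some $G\in\mathcal A$ has $f_\mu[G]-f_0[G]\ge M\epsilon/4$. So the type II error is at most $e^{-M^2x/32}$.

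By Fubini's theorem, the expectation in the statement is at most
$$
e^{C_3x-M^2x/32}+e^{C_1x}\big\{e^{-M^2x/32}+\Pi_y(\mathcal S^c)\big\}.
$$
Take $M$ large. ∎

**Corollary 1.** *If $\zeta<1$ and $\Lambda(t)+\log m\le t^2n^{\zeta+o(1)}$ uniformly in $t\ge1$, then borrowing costs at most $\zeta$.*

*Proof.* Given $\zeta'\in(\zeta,1)$, take $a=(\zeta'-\zeta)/3$. For large $n$, Proposition 1 applies to every $\epsilon\le1$ with $n\epsilon^2\ge n^{\zeta'}$.

For fixed $\epsilon$, Kullback–Leibler support implies that $\mathcal D_n(\epsilon)$ holds eventually almost surely (Schwartz, 1965). The Borel–Cantelli lemma gives consistency.

The sequence $\bar\epsilon_n=\max\{\epsilon_n,n^{-(1-\zeta')/2}\}$ is again a prior-mass rate. By Lemma 8.1 of Ghosal et al. (2000), $\mathcal D_n(2\bar\epsilon_n)$ then has probability at least $1-1/(n\bar\epsilon_n^2)$. This gives the rate. ∎

## B Bounding the marginal likelihood ratio

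### B.1 A crude bound

Set $W=m\log m+\sum_j\log_+(1/q_j)$.

**Lemma 3.** *We have $\Lambda(t)\le CtW$, and $Z_J(e^{c_VV}A_0)\le e^{CW}Z_J(A_0)$ for every $J$.*

*Proof.* For any block $I$,
$$
\prod_{j\in I}\phi_\theta(y_j)\le\sigma^{-d|I|}\le(Cm)^{d|I|/2}e^{c_VV(\theta)}.
$$
Hence $Z_J(A)\le(Cm)^{dm/2}(m+\int e^{c_VV}dA)^m$. By (4), $Z_J(A_0)\ge\prod_{j\in J}q_j$. Take $A=A_0+tA_1$ or $A=e^{c_VV}A_0$ and use Assumption 1. ∎

### B.2 A local comparison

The next lemma is the main tool. If mixtures on a set can be compressed to $D$ atoms, then changing the base measure on that set costs about $D\log m$, whatever the data.

**Lemma 4.** *Let $\psi_1,\dots,\psi_m$ be bounded nonnegative functions on a set $B$, and let $D\ge1$ be an integer. Suppose that for every finitely supported probability $H$ on $B$, some probability $H'$ on at most $D$ of the atoms of $H$ satisfies*
$$
\int\psi_j\,dH\le e^{1/m}\int\psi_j\,dH'\quad\text{for all }j .
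$$
*If $r\ge0$ and $A\le(1+r)A'$ are finite measures on $B$, then for every $J$,*
$$
Z_J(A)\le Z_J(A')\exp\big\{C(D+|A|+|A'|)\log m\,\log(1+r)\big\},
$$
*where $C$ is an absolute constant.*

*Proof.* Let $N=|J|\ge1$. Define
$$
M(\theta_{1:k})=\max_w\prod_{j\in J}\sum_{i\le k}w_i\psi_j(\theta_i),\qquad
S(\theta_{1:k})=\sum_z\prod_{i\le k}(n_i-1)!\prod_{j\in J}\psi_j(\theta_{z_j}).
$$
Here $w$ ranges over probability vectors, $z$ ranges over surjections $J\to\{1,\dots,k\}$, and $n_i=|z^{-1}(i)|$. Then $Z_J(A)=\sum_k\frac1{k!}\int S\,dA^k$. We compare $S$ and $M$ in both directions.

Let $w\sim\mathrm{Dirichlet}(b,\dots,b)$ with $b=1/\log m$. For surjective $z$,
$$
E\prod_iw_i^{n_i}\ge\frac{b^k\prod_i(n_i-1)!}{(kb)^{(N)}},\qquad (kb)^{(N)}\le N!\prod_{i\le N}(1+kb/i)\le N!\,e^{2k}.
$$
Since a maximum is at least an average,
$$
S(\theta_{1:k})\le N!\,L^kM(\theta_{1:k}),\qquad L=e^2\log m.\tag{8}
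$$

Conversely, multinomial probabilities are at most one, so $N!\prod_iw_i^{n_i}\le\prod_in_i!$. Expanding the product in $M$ and grouping terms by the occupied indices gives
$$
N!\,M(\theta_{1:D})\le m^D\sum_{\emptyset\ne I\subseteq\{1,\dots,D\}}S(\theta_I).
$$
Integrating,
$$
\frac{N!}{D!}\int M\,dA'^D\le m^D\sum_{l=1}^D\frac{|A'|^{D-l}}{(D-l)!}\,\frac1{l!}\int S\,dA'^l\le m^De^{|A'|}Z_J(A').\tag{9}
$$

For $k>D$, the hypothesis gives $M(\theta_{1:k})\le e\sum_{|I|=D}M(\theta_I)$. With (8) and (9), this yields
$$
\frac1{k!}\int S\,dA^k\le eL^k\,\frac{|A|^{k-D}}{(k-D)!}\,(1+r)^Dm^De^{|A'|}Z_J(A').
$$
The terms with $k\le D$ total at most $(1+r)^DZ_J(A')$. Summing over $k$,
$$
Z_J(A)\le(1+r)^D\big\{1+e(mL)^De^{L|A|+|A'|}\big\}Z_J(A').
$$
This proves the claim for $r\ge1$. For $r<1$, apply (5) with $p=\log_2(1+r)$ to get $Z_J(A)\le Z_J(2A')^pZ_J(A')^{1-p}$, and use the case $r=1$. ∎

### B.3 Summing over cells

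Partition the parameter space into *cells*
$$
B=(sv+[0,s)^d)\times[s,2s),\qquad s\in2^{\mathbb Z},\ v\in\mathbb Z^d,
$$
and call $s$ the side of $B$. Fix $\ell\ge\log m$. Say that $j$ *sees* $B$ if $\sup_B\phi_\theta(y_j)>e^{-\ell}$, and call $B$ *active* if some $j$ sees it. An active cell has $s\le e^\ell$. If $j$ sees $B$ and $s\ge e^{-\ell}$, the formula for $\phi_\theta$ gives
$$
|y_j-u|\le Cs\sqrt\ell\quad\text{for all }(u,\sigma)\in B.\tag{10}
$$

**Proposition 2.** *Let $\mathcal F$ be a finite family of cells with sides at least $e^{-\ell}$. Put $\rho_B=\sup_B\rho$. Let $\lambda$ be the supremum of $\log(1+\rho)/V$ over the active cells outside $\mathcal F$. Then, for all $t\ge1$,*
$$
\Lambda(t)\le Ct^2\Big\{\ell^{d+1}\sum_{B\in\mathcal F}\log(1+\rho_B)+\lambda W+\sum_j\log\Big(1+\frac{me^{-\ell}}{q_j}\Big)\Big\}.\tag{11}
$$

*Proof.* If $t\lambda>c_V$, Lemma 3 gives the result. So assume $t\lambda\le c_V$, and put $A=(1+t\rho)A_0$. Let $\psi_j(\theta)$ equal $\phi_\theta(y_j)$ on the cells that $j$ sees, and zero elsewhere. Write $\tilde Z$ for the partition sums built from these functions.

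We first check the hypothesis of Lemma 4 on each $B\in\mathcal F$. If $j$ sees $B$, then $x=|y_j-u|^2/(2\sigma^2)\le C\ell$ on $B$ by (10). On $[0,C\ell]$, the Taylor polynomial of $e^{-x}$ of degree $\lceil C'\ell\rceil$ has relative error at most $e^{-3\ell}\le1/(9m)$, provided $C'$ is large.

Substituting this polynomial turns each $\phi_\theta(y)$ into a polynomial in $y$, lying in a fixed space of dimension at most $C\ell^d$. By Carathéodory's theorem, any finite convex combination of these polynomials equals a convex combination of at most $D\le C\ell^d$ of them. Undoing the approximation loses a factor of at most $e^{1/m}$. If $j$ does not see $B$, then $\psi_j$ vanishes on $B$ and there is nothing to check.

By Lemma 4 and (3), replacing $A$ by $A_0$ on $B$ therefore reduces $\tilde Z_J$ by a factor of at most
$$
\exp\{C(\ell^d+t)\,\ell\log(1+t\rho_B)\}\le\exp\{Ct^2\ell^{d+1}\log(1+\rho_B)\}.
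$$
Make this replacement for each $B\in\mathcal F$ in turn. Make it also on the inactive cells, where it has no effect.

Since $1+t\rho\le(1+\rho)^t$, the resulting measure is at most $e^{t\lambda V}A_0$. By (5) and Lemma 3,
$$
\tilde Z_J(e^{t\lambda V}A_0)\le Z_J(e^{t\lambda V}A_0)\le e^{Ct\lambda W}Z_J(A_0).
$$
Thus $\tilde Z_J(A)\le e^\Gamma Z_J(A_0)$ for all $J$, where $\Gamma$ is the contribution of the first two terms in (11).

It remains to undo the truncation. Use $\phi_\theta(y_j)\le\psi_j(\theta)+e^{-\ell}$ in (2), and then apply (4):
$$
Z(A)\le\sum_J\{(|A|+m)e^{-\ell}\}^{m-|J|}\tilde Z_J(A)\le e^\Gamma Z(A_0)\prod_j\Big(1+\frac{(|A|+m)e^{-\ell}}{q_j}\Big).
$$
Since $|A|+m\le Ctm$, this gives (11). ∎

## C Posterior consistency proofs

In each case we verify the hypothesis of Corollary 1. For normal–gamma $Q_0$, restricting the integral to $|u|\le1$ and $1+|y|\le\sigma\le2(1+|y|)$ gives
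$$
q(y)\ge c(1+|y|)^{-d-2a_Q}.\tag{12}
$$

### C.1 Proof of Theorem 1, part 1

By (12), $W\le Cm\log n$. If $b_Q>b_P$, Lemma 3 completes the proof.

Otherwise, let $\Delta'=\Delta$ if $\kappa_*<\infty$ and $\Delta'=d/2$ if $\kappa_*=\infty$. Then $1/\kappa_*=(d-2\Delta')/(d+2)$. From $\rho\le C\sigma^{2(a_Q-a_P)}e^{-(b_P-b_Q)/\sigma^2}$ we get
$$
\log(1+\rho)\le\begin{cases}C\sigma^{2\Delta'}\log(4/\sigma),&\sigma\le2,\\ C\log(2\sigma),&\sigma\ge1.\end{cases}
$$

Take $\ell=C\log n$, with $C$ so large that $\ell\ge\log m$ and the last sum in (11) is at most one. Let $\mathcal F$ consist of the active cells of side at least $s_0=m^{-1/(d+2)}$. There are $O(\log n)$ possible sides. By (10), the number of active cells of side $s\ge s_0$ is at most
$$
C(R_n/s+\sqrt\ell)^d\le n^{o(1)}\max(1,s^{-d}).
$$
Consequently,
$$
\sum_{B\in\mathcal F}\log(1+\rho_B)\le n^{o(1)}s_0^{-(d-2\Delta')},\qquad \lambda W\le Cms_0^{2+2\Delta'}\log^2n .
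$$
Both are at most $n^{o(1)}m^{1/\kappa_*}$. Hence $\Lambda(t)\le t^2n^{\kappa/\kappa_*+o(1)}$. ∎

### C.2 Proof of Theorem 2

Let $\mathcal F$ consist of the active cells meeting $\{V\le v\}$, where $v=C_4\ell$ for a constant $C_4\ge1$. Their sides lie between $1/(2\sqrt v)$ and $e^\ell$. The lower limit exceeds $e^{-\ell}$ once $\ell$ is larger than a constant. At side $s$ there are at most $(2v/s+2)^d$ such cells, so
$$
|\mathcal F|\le C(v^{3d/2}+\ell)\le C\ell^{3d/2}.
$$

*Part 1.* Restricting $A_0$ to a compact set of positive mass gives $\log(1+1/q_j)\le C(1+|y_j|^2)$. Hence $W\le Cm\log m$. Take $v=\ell=Cm^{1/(3d+2)}$, with $C$ so large that $\ell\ge4\log m$. As $\rho$ is bounded, the first two terms inside the braces of (11) total at most
$$
C\ell^{5d/2+1}+CW/\ell\le Cm\log m/\ell .
$$

In the last sum, the indices with $q_j\ge e^{-\ell/2}$ contribute at most one in total. Every other index has $1+|y_j|^2\ge c\ell$ and contributes at most $C(1+|y_j|^2)$. By the moment condition, these contributions total at most $Cm\ell^{-\delta/2}$. Therefore $\Lambda(t)\le Ct^2m^{1-\delta/(6d+4)}\log m$.

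*Part 2.* On active cells $\sigma\le2e^\ell$, so (1) gives $\rho\le e^{C\ell-cV}$. Hence $\log(1+\rho_B)\le C\ell$ on $\mathcal F$, and $\lambda\le e^{-\ell}$ if $C_4$ is large. Now take $\ell=C_5\log(mR_n)$ with $C_5$ large. By (1), $W\le Ce^\ell$ and the last sum in (11) is at most one. Thus
$$
\Lambda(t)\le Ct^2\ell^{5d/2+2}\le Ct^2\{\log(mR_n)\}^{3d+2}.
$$

For the stated normal–gamma measures, (1) follows from (12) and the bound $\rho\le Ce^{-c|u|^2}\sigma^{2(a_Q-a_P)}e^{-(b_P-b_Q)/\sigma^2}$. ∎

## D Proof of inconsistency

We prove Theorem 1, part 2. Fix $\zeta\in(1/\kappa,1/\kappa_*)$, and put $\delta=(1-\gamma_0)/10$. Two small constants, $\beta\in(0,1/5)$ and $z\in\{2^{-1},2^{-2},\dots\}$, are chosen in Section D.3. Neither depends on $n$.

Let $S=[0,z)^d$. For $2^{-i}\le z$, define
$$
U_i=\{x\in S:\ \text{the fractional part of }2^ix_1\text{ is less than }2^{-i\beta}\}.
$$
This union of slabs has volume $2^{-i\beta}z^d$. Choose $i_0$ with $2^{-i_0}\le z$ and $\sum_{i\ge i_0}2^{-i\beta}\le1/2$. Let $g_0$ be the uniform density on
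$$
F=S\setminus\bigcup_{i\ge i_0}U_i ,
$$
and put $h_0=\gamma_0f_0+(1-\gamma_0)g_0$. Define scales by
$$
m=s^{-(d+2)(1+4\beta)},\qquad\varepsilon=s^\beta,\qquad k_*=\lceil s^{-d(1-4\beta)}\rceil,\qquad\sigma_-=s^{1+(4d+5)\beta},\qquad\sigma_+=s^{1-2\beta}.
$$
All estimates below are for large $m$.

Until Section D.4 we use the starred model and only the historical data. There
$$
H=\gamma\mu+(1-\gamma)\nu=\sum_kw_k\delta_{\theta_k}\sim\mathrm{DP}(A),\qquad A=A_0+A_1,
$$
with atoms in stick-breaking order (Sethuraman, 1994). Given the weights and atoms, the labels $e_k$ are independent Bernoulli variables with odds $\rho(\theta_k)$. This remains true a posteriori, because the historical likelihood depends only on $h_H=\int\phi_\theta\,dH$.

### D.1 Prior mass

**Lemma 5.** *With prior probability at least $e^{-Cm\varepsilon}$, we have $h_H\ge e^{-C\varepsilon}h_0$ everywhere.*

*Proof.* Let $r=s^{1+\beta}$, and let $F^r$ be the $r$-neighbourhood of $F$. A point of $F^r\setminus F$ is of one of three kinds:

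- It lies outside $S$. These points have volume $O(r)$.
- It lies in some $U_i$ with $2^{-i}<s$. These points have volume $O(s^\beta)$.
- Its first coordinate is within $r$ of an endpoint of one of the $O(1/s)$ remaining slabs. These points have volume $O(r/s)$.

So $F^r\setminus F$ has volume $O(\varepsilon)$. Put $\sigma_0=\varepsilon r$ and
$$
H_0=\gamma_0\delta_{(0,1)}+(1-\gamma_0)\,\mathrm{Unif}(F^r)\otimes\delta_{\sigma_0}.
$$
For $x\in F$, Chebyshev's inequality gives $\int_{F^r}\phi_{(u,\sigma_0)}(x)\,du\ge1-d\varepsilon^2$. Hence $h_{H_0}\ge e^{-C\varepsilon}h_0$.

If $|u'-u|\le\varepsilon\sigma$ and $\sigma'/\sigma\in[1+\varepsilon,1+2\varepsilon]$, then minimizing a quadratic gives
$$
\log\frac{\phi_{(u',\sigma')}}{\phi_{(u,\sigma)}}\ge-d\log\frac{\sigma'}\sigma-\frac{|u'-u|^2}{2(\sigma'^2-\sigma^2)}\ge-(2d+1)\varepsilon.\tag{13}
$$

Partition $[-1,2)^d$ into equal cubes with diameters in $[\varepsilon\sigma_0/2,\varepsilon\sigma_0]$. Form a box from each cube by taking its product with $\sigma_0[1+\varepsilon,1+2\varepsilon]$. Add the box $\{|u|\le\varepsilon\}\times[1+\varepsilon,1+2\varepsilon]$ for the atom $(0,1)$. This gives $N\le C(\varepsilon\sigma_0)^{-d}$ disjoint boxes $B_i$. Let $p_i$ be the mass of the piece of $H_0$ corresponding to $B_i$. By (13), it suffices that
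$$
H(B_i)\in(1-\varepsilon)p_i+[0,\varepsilon/(2N)]\quad\text{for all }i .
$$

The numbers $a_i=A(B_i)$ are at least $e^{-C/\sigma_0^2}$, and their sum tends to zero. On the displayed set, the mass outside the boxes is at least $\varepsilon/2$. Since $\Gamma(a_i)\le1/a_i$, the Dirichlet density there is at least $c\,\varepsilon^{|A|}\prod_ia_i$. The set therefore has probability at least $e^{-CN/\sigma_0^2}$. Finally,
$$
N/\sigma_0^2\le Cs^{-(d+2)(1+3\beta)}\le Cm\varepsilon.\qquad∎
$$

The same proof, with $A_0$ for $A$ and $g_0$ for $h_0$, shows that $g_0$ lies in the Kullback–Leibler support of the prior of $g_\nu$.

### D.2 The posterior uses many narrow components

Put $v_k=w_k\phi_{\theta_k}[S]$.

**Lemma 6.** *With probability tending to one, the following event has posterior probability at least $1-e^{-m\varepsilon}$. There is a finite index set $I$, determined by the weights and atoms, such that*
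$$
\sum_{k\in I}v_k\ge4\delta,\qquad\text{and}\qquad v_k\le1/k_*,\quad u_k\in[-1,2]^d,\quad\sigma_-\le\sigma_k\le\sigma_+\quad(k\in I).
$$

*Proof.* Choose $i$ with $2^{-i}\in[s^{1-\beta},2s^{1-\beta})$. Put $U=U_i$ and $\omega=2^{-i\beta}$, so that $\omega/\varepsilon\to\infty$. Partition $S$ into equal cubes of side $r'\in[s^{1-3\beta},2s^{1-3\beta})$. Consider three conditions:

(a) $h_H[U]\le h_0[U]+\delta\omega$.

(b) $|h_H[G]-h_0[G]|\le\delta$ for every union $G$ of these cubes.

(c) $\sum_{k>m}w_k\le1/m$, and at most $k_*$ indices $k\le m$ have $\sigma_k<\sigma_-$.

We have $h_0[U]=\gamma_0f_0[U]\le\omega$. Against failure of (a), reject when the empirical frequency of $U$ exceeds $h_0[U]+\delta\omega/2$. By Chernoff's bounds, both errors are at most $e^{-cm\omega}$.

There are $e^{o(m)}$ unions $G$. Hoeffding's inequality therefore gives a test against failure of (b) with both errors at most $e^{-cm}$.

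Since $k_*\sigma_-^{-2}\ge ms^{-2\beta}$, failure of (c) has prior probability at most
$$
\frac{(|A|\log m)^m}{m!}+\big(Cme^{-c_V/\sigma_-^2}\big)^{k_*}\le e^{-m}.
$$

By Lemma 5, the prior mean of $\prod_j(h_H/h_0)(y_j)$ is at least $e^{-Cm\varepsilon}$. All three exponents above are of larger order than $m\varepsilon$. Fubini's theorem and Markov's inequality now show that, with probability tending to one, (a)–(c) hold with posterior probability at least $1-e^{-m\varepsilon}$. Assume from now on that they hold.

A univariate normal density has total variation at most $1/\sigma$. Compare its average on each dyadic interval of length $2^{-i}$ with its average on the initial fraction $\omega$ of that interval. Summing over the intervals gives
$$
\big|\phi_\theta[S]-\phi_\theta[U]/\omega\big|\le2^{-i}/\sigma.\tag{14}
$$
Applying this to $f_0$ gives $h_0[S]-h_0[U]/\omega=10\delta+o(1)$. By (a) and (b),
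$$
h_H[S]-h_H[U]/\omega\ge8\delta-o(1).
$$

Call an atom *narrow* if $\sigma_k\le\sigma_+$ and $u_k\in[-1,2]^d$. By (14), atoms with $\sigma_k>\sigma_+$ contribute at most $2s^\beta$ to the left side. The other atoms that are not narrow put mass $o(1)$ on $S$. Hence the $v_k$ of the narrow atoms sum to at least $7\delta$.

Because $\sigma_+/r'\to0$, each narrow kernel puts all but $o(1)$ of its mass within distance $r'$ of its centre. So for any collection of at most $2k_*$ narrow atoms, there is a union $G$ of at most $2\cdot3^dk_*$ cubes for which
$$
\sum v_k\le h_H[G]+o(1)\le\delta+Ck_*r'^d+o(1)\le2\delta .
$$
Here we used (b), the boundedness of $h_0$, and $k_*r'^d=O(s^{d\beta})$.

From the narrow atoms, discard the $k_*$ with largest $v_k$, those with $k\le m$ and $\sigma_k<\sigma_-$, and those with $k>m$. By (c), the discarded $v_k$ total at most $2\delta+1/m$. The remaining indices form $I$. ∎

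### D.3 The labels force an error

Condition on weights and atoms as in Lemma 6, and put $X=\sum_{k\in I}v_ke_k$. Then $\gamma f_\mu[S]\ge X$.

If $b_Q=b_P$, each $e_k$ with $k\in I$ has mean at least $p=c_1\sigma_-^{2\Delta}$, where $c_1>0$ depends only on the prior. The variables $k_*v_ke_k$ are independent and lie in $[0,1]$. By Chernoff's bound,
$$
\Pr(X<2\delta p)\le e^{-\delta pk_*/2},\qquad pk_*\ge c\,m^{1/\kappa_*-O(\beta)}.
$$

If $b_Q>b_P$, set $p=1$. Now $\Pr(e_k=0)\le e^{-T}$ with $T=c\sigma_+^{-2}$. Let $X'=\sum_{k\in I}v_k(1-e_k)$. The inequality $e^{Tx}\le1+xe^T$ on $[0,1]$ gives $Ee^{Tk_*X'}\le\prod_{k\in I}(1+k_*v_k)\le e^{k_*}$. Hence
$$
\Pr(X<2\delta)\le\Pr(X'>2\delta)\le e^{k_*-2\delta Tk_*},\qquad Tk_*\ge c\,m^{1-O(\beta)}.
$$

Also $m\varepsilon=m^{1-O(\beta)}$. The constants in $O(\beta)$ depend only on $d$ and $\Delta$. Fix $\beta$ so small that all these powers of $m$ have exponent greater than $\zeta$. Then, with probability tending to one,
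$$
\gamma f_\mu[S]\ge2\delta p\tag{15}
$$
outside a set of posterior probability at most $e^{-2m^\zeta}$.

*Case 1: $b_Q>b_P$ or $\Delta=0$.* Here $p$ is a constant that does not depend on $z$. Choose $z$ with $f_0[S]\le\delta p$. Then (15) implies $\|f_\mu-f_0\|_1\ge\delta p$, and we take $\epsilon_0=\delta p$.

*Case 2: $b_Q=b_P$ and $\Delta>0$.* Here $\gamma_0=0$, so every $y_j$ lies in $S$. We show that at least half of $\mu$ is close to $S$.

For $y\in S$ and $\theta\in S\times[z,2z]$, we have $\phi_\theta(y)\ge4b$, where $b=c_dz^{-d}$. In general $\phi_\theta(y)\le C_d\max(\sigma,|y-u|)^{-d}$. So there is $L$, depending only on $d$, such that $\phi_\theta(y)\le b$ for $y\in S$ and
$$
\theta\in\mathcal B=\{\max(|u|,\sigma)>Lz\}.
$$
For $|J|=N\ge1$, it follows that
$$
Z_J(A|_{\mathcal B})\le|A|^{(N)}b^N\le m^C4^{-N}(N-1)!\int\prod_{j\in J}\phi_\theta(y_j)\,A(d\theta).
$$

Multiply by $Z_{J^c}(A)$ and sum over all $J$ of size $N$. On the right, each partition in $Z(A)$ appears at most $m$ times. Hence the number $N_{\mathcal B}$ of observations with latent parameter in $\mathcal B$ satisfies
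$$
P^*(N_{\mathcal B}=N\mid\mathbf y_0)\le m^C4^{-N}.
$$

Given the latent parameters, $H(\mathcal B)\sim\mathrm{Beta}(a,|A|+m-a)$ with $a=A(\mathcal B)+N_{\mathcal B}$. Its $k$th moment is at most $a^{(k)}m^{-k}$, so the conditional mean of $e^{mH(\mathcal B)/2}$ is at most $2^a$. Averaging over $N_{\mathcal B}$ and using Markov's inequality gives
$$
P^*(H(\mathcal B)>\delta p\mid\mathbf y_0)\le m^Ce^{-\delta pm/2}\le e^{-2m^\zeta},
$$
because $m\ge k_*$.

When $H(\mathcal B)\le\delta p$ and (15) holds, $\mu(\mathcal B)\le H(\mathcal B)/\gamma\le1/2$. By Chebyshev's inequality, $f_\mu$ then gives mass at least $1/4$ to the ball about the origin of radius $Lz(1+\sqrt{2d})$. Choose $z$ so small that $f_0$ gives this ball mass at most $1/8$, and take $\epsilon_0=1/8$.

Let $\mathcal N=\{\mu:\|f_\mu-f_0\|_1<\epsilon_0\}$. In both cases, Lemma 1 gives
$$
\Pi_y(\mathcal N)\le e^{-m^\zeta}\quad\text{with probability tending to one.}\tag{16}
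$$

### D.4 The current data cannot repair the error

Inequality (13) with $\varepsilon=1$ shows that $\int\phi_\theta\,dA_1\ge cf_0$. Apply (2) to the process (6) and the current data, and keep only the partition into singletons. With Lemma 1 and $n\le m$, this gives
$$
\int L_n\,d\Pi_y\ge m^{-C}\Big(\frac c{\alpha+m+n}\Big)^n\ge e^{-Cn\log m}.
$$
Given the historical data, $\int_{\mathcal N}L_n\,d\Pi_y$ has expectation $\Pi_y(\mathcal N)$. On the event in (16), the conditional expectation of $P(\mathcal N\mid\mathbf Y_n,\mathbf y_0)$ is therefore at most
$$
\exp(Cn\log m-m^\zeta)\le\exp(Cm^{1/\kappa}\log m-m^\zeta)\to0 .
$$
This proves Theorem 1, part 2. ∎
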